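# The Cost of Group-Wise Aggregation in Vector Quantized Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated learning scheme FedVQCS adds the vector quantized Gaussian measurements of $K$ devices before sparse recovery. It budgets $2KS\ln(N/KS)$ measurements for $S$-sparse updates in dimension $N$. We determine how far this budget can be changed when decoding time is unrestricted, the sum is known exactly, and the matrix is independent of the updates.

Fix the group and a semialgebraic quantizer that is positively correlated with its input, and let $N/S\to\infty$. For every collection of real sparse updates at unknown positions, we find the optimal error up to an arbitrarily small relative change in the number of measurements. A submodular minimization gives this error, and one decoder attains it without knowing the amplitudes. For equally weighted flat updates with disjoint supports, aggregation multiplies the required bits by exactly $KH/H_K$. Here $H$ is the entropy of one quantizer index and $H_K$ is that of a sum of $K$ independent codewords. Finally, for equal weights, disjoint supports and a suitable generic codebook, $O(S\ln(eKN/S))$ bits per device give any fixed relative error, for all $K$, $S$ and $N$.

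## I. Introduction

In federated learning, a parameter server (PS) repeatedly needs a weighted sum of model updates held by devices with slow links. In FedVQCS, due to Oh, Jeon, Chen and Saad [1], each device sparsifies its update, applies a shared Gaussian matrix, and quantizes short subvectors with a shared codebook. The PS adds the quantized measurements of a group of $K$ devices and recovers the group's update from the sum.

A sum of $K$ vectors that are $S$-sparse can be $KS$-sparse. FedVQCS therefore selects the largest $S$ for which the number $M$ of measurements satisfies
$$M>2KS\ln\frac{N}{KS}.\tag{1}$$
Thus every device pays for the support of the whole group. This reasoning treats quantization as additive noise. Quantization is nonlinear, however, and a sum of codewords may carry far more information than one codeword. We ask what the sum actually determines.

### A. Prior Works

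Aggregation before recovery was studied with scalar quantizers in [2]. Some digital over-the-air schemes give the PS only a histogram of the transmitted codewords [3]. Sparse aggregation with freely designed messages is studied in [4].

For one signal, error rates of quantized compressed sensing are known up to logarithmic factors [5], [6]. In proportional regimes, exact formulas are known for Gaussian codebooks [7], generalized linear models [8], and committee machines [9].

The closest results concern sublinear sparsity. Scarlett and Cevher [10] bound support recovery through conditional information densities. All-or-nothing thresholds for binary signals were proved for linear regression in [11] and for classes of noiseless Boolean observations by Niles-Weed and Zadik [12]. Luneau, Barbier and Macris [13] obtain the limiting error of a generalized linear model with a known discrete prior, over a restricted range of sparsities. Theorem 1 below treats several jointly observed signals, arbitrary real amplitudes and overlaps, and the whole range $S=o(N)$. Its decoder needs no prior.

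Several ideas in our proofs are borrowed. We compare a first moment with a counting bound as in [12], after conditioning as in [10]. The submodular minimization parallels the choice of a decodable set of users in a multiple-access channel [14]. Histogram entropy as a communication limit goes back to [15]. The finite-size result uses sample compression [16] and a hypercontractive collision bound of the kind used in hashing [17].

### B. Contributions

The first three results fix the group and a quantizer satisfying Assumption 1, and let $N/S\to\infty$.

- We determine the optimal error for every collection of updates at unknown positions, up to an arbitrarily small relative change in $M$ (Theorem 1).
- We find the sharp threshold for equally weighted, flat, disjoint updates (Theorem 2). Rule (1) can be wasteful by an unbounded factor. With fewer than $0.72/K$ bits per measurement it is instead too small, and no decoder asymptotically beats the zero estimate.
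- For generic codebooks, we bound the loss due to aggregation for every instance. We also bound it in the worst case when $S\to\infty$ (Theorem 3).
- For equal weights and shape quantizers with generic reproduction vectors, we prove a finite-size bound that depends only logarithmically on $K$ (Theorem 4).

Section II gives the model, Section III the decoders, Section IV the results, and Section V examples. Section VI concludes, and the longer proofs are in the appendices.

## II. System Model

Entropies are in nats. The vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere.

### A. Compression and Aggregation

We consider one block and one group, whose size $K$ is called $K'$ in [1]. Device $k$ holds an $S$-sparse unit vector $g_k\in\mathbb R^N$. As in [1], norms are sent separately. We absorb them into known weights $w_k>0$, scaled so that $\sum_k w_k=1$. Write $G=[g_1,\dots,g_K]$. The PS wants
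$$x=\sum_{k=1}^K w_kg_k,\qquad \|x\|\le1.$$

The shared matrix consists of $P$ independent standard Gaussian matrices $A_p\in\mathbb R^{L\times N}$, so $M=PL$. It is independent of $G$ and known to the PS. A quantizer has an index map $\iota:\mathbb R^L\to[n]$ and reproduction vectors $c_1,\dots,c_n$. Put $q=c_\iota$ and $Q=(\log_2n)/L$. Device $k$ sends the indices $W_{pk}=\iota(A_pg_k)$, using $P\log_2n$ bits.

We compare two observations:
$$\text{aggregated: }\ Y_p=y_p:=\sum_k w_kc_{W_{pk}},\qquad \text{separate: }\ Y_p=(W_{p1},\dots,W_{pK}).$$
Both have the form $Y_p=f(A_pG)$, where $f$ takes at most $n^K$ values.

### B. Assumptions

Let $v\sim\mathcal N(0,I_L)$ and define
$$\beta=\mathbb E\langle v,q(v)\rangle,\qquad c=\max_j\|c_j\|,\qquad \kappa=\mathbb E\big\|\mathbb E[v\mid\iota(v)]\big\|^2 .$$

**Assumption 1.** The index $\iota(v)$ is determined by the signs of finitely many polynomials in $v$, and $\beta>0$.

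The shape-gain quantizer of [1] satisfies this assumption. By Cauchy–Schwarz, $\kappa\ge\beta^2/c^2>0$. Also, $L-\kappa$ is the quantizer's mean squared error under centroid decoding.

**Assumption 2 (used only where stated).** The sum $\sum_kw_kc_{j_k}$ determines the weighted histogram $\big(\sum_{k:j_k=j}w_k\big)_{j\in[n]}$.

For given weights, the codebooks violating Assumption 2 lie in finitely many proper subspaces. An arbitrarily small change of the reproduction vectors therefore enforces it without changing the encoder. If the reproduction vectors are distinct, then for almost every weight vector the sum even determines all $K$ indices. With equal weights, the device labels are lost separately in every subvector.

In the *sparse limit*, $K$, $L$, the weights and the quantizer are fixed, while
$$N/S\to\infty,\qquad \frac{P}{S\ln(N/S)}\to\alpha\in(0,\infty).$$

## III. Proposed Reconstruction Procedures

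### A. Reconstruction from a Random Consistent Support

Put $s=KS$. An $s$-element set $U\subseteq[N]$ is *consistent* with given observations if some real matrix $G'$, with zero rows outside $U$, satisfies $f(A_pG')=Y_p$ for all of them.

**Procedure 1.**

1. Reserve the last $P_2=\lceil\sqrt{Ps}\rceil$ observations.
2. Draw $U$ uniformly from the sets consistent with the other observations.
3. Return $\hat x=z_U$, where $z=(\beta P_2)^{-1}\sum_{p>P-P_2}A_p^{\mathsf T}y_p$.

### B. Reconstruction of the Individual Updates

The second procedure requires equal weights, Assumption 2, and a shape quantizer
$$\iota(v)=\arg\max_j\langle v,u_j\rangle\tag{2}$$
with $n\ge2$ distinct unit vectors $u_j$. Suppose that each coordinate belongs to at most $r$ of the supports. The choice $r=K$ is always valid.

**Procedure 2.**

1. Find sets $V_k$ of size at most $S$, covering no coordinate more than $r$ times, and vectors $g_k'$ supported on them that reproduce every $y_p$ without ties in (2).
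2. For each $k$, find the minimum-norm vector $g$ supported on $V_k$ such that
$$\langle A_pg,u_j-u_{j'}\rangle\ge1\quad\text{for all }p\text{ and all }j'\ne j=\iota(A_pg_k').\tag{3}$$
Normalize it to obtain $\hat g_k$.
3. Return $\hat x=K^{-1}\sum_k\hat g_k$.

The true updates are almost surely feasible in Step 1. Step 2 is feasible by scaling and preserves all indices.

**Remark 1 (Scope).** Both procedures use exhaustive search and need enough precision to distinguish the finitely many possible sums. They do not provide the computational saving that motivates aggregation in [1]. Across training rounds, our independence assumption calls for a fresh matrix in each round.

## IV. Limits of Reconstruction

### A. The Optimal Error for Every Instance

Let $B$ be an $s$-element set containing all nonzero rows of $G$. Let $a_i$ be the columns of one Gaussian matrix $A_1$, and write $Y=Y_1$, $y=y_1$ and $W_k=W_{1k}$. For $T\subseteq B$, define
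$$h(T)=H\big(Y\mid a_{B\setminus T}\big).$$

**Lemma 1.** For $E\subseteq T\subseteq B$,
$$h(T)-h(T\setminus E)=I(a_E;Y\mid a_{B\setminus T})\ge\frac{\beta^2}{2c^2}\|x_E\|^2.\tag{4}$$
This increment does not increase when $T$ grows, so $h$ is submodular. For separate observations, the increment is also at least $\frac\kappa2\|(g_k)_E\|^2$ for every $k$.

*Proof.* Since the columns are independent, the increment equals $I(a_E;Y,a_{B\setminus T})$. This gives the monotonicity and the lower bound $I(a_E;Y)$. A law with mean $m$ has divergence at least $\|m\|^2/2$ from the standard Gaussian. Hence
$$I(a_E;Y)\ge\tfrac12\sum_{i\in E}\mathbb E\|\mathbb E[a_i\mid Y]\|^2 .$$
We have $\mathbb E[a_i\mid A_1g_k]=g_{k,i}A_1g_k$, and so $\mathbb E\langle a_i,y\rangle=\beta x_i$. Since $y$ is a function of $Y$ and $\|y\|\le c$, Cauchy–Schwarz gives (4). The last claim follows from $\mathbb E\|\mathbb E[a_i\mid W_k]\|^2=\kappa g_{k,i}^2$. ∎

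If $T_0$ minimizes $h(T)-\theta|T|$, submodularity gives, for every $T$,
$$h(T)-h(T\cap T_0)\ge h(T\cup T_0)-h(T_0)\ge\theta|T\setminus T_0|,\tag{5}$$
$$h(T\cup T_0)-h(T)\le h(T_0)-h(T\cap T_0)\le\theta|T_0\setminus T|.\tag{6}$$
Minimizers are closed under union. We may therefore define
$$T_G(\alpha)=\text{the largest minimizer of }\ h(T)-\frac{|T|}{\alpha S},\qquad \mathcal E_G(\alpha)=\|x_{T_G(\alpha)}\|^2 .$$
Zero rows belong to every minimizer, so $\mathcal E_G$ does not depend on the choice of $B$.

**Theorem 1.** Suppose Assumption 1 holds, and fix $0<\alpha_1<\alpha<\alpha_2$. In the sparse limit, the following hold for either observation, uniformly in $G$.

1. Procedure 1 satisfies $\mathbb E\|\hat x-x\|^2\le\mathcal E_G(\alpha_1)+o(1)$.
2. If the rows of $G$ are permuted uniformly at random, every decoder has mean squared error at least $\mathcal E_G(\alpha_2)-o(1)$. The decoder may know $G$, but not the permutation.

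*Proof.* See Appendix A. ∎

Thus the energy on $T_G(\alpha)$ is lost and the rest is recovered. Knowing all amplitudes and overlaps in advance gives no first-order saving in measurements.

### B. The Sharp Sparsity Rule

Call $G$ *flat and disjoint* if its columns have disjoint supports and all nonzero entries have magnitude $S^{-1/2}$. For independent standard Gaussian vectors $v_k$, put
$$H=H(\iota(v_1)),\qquad H_K=H\big(q(v_1)+\dots+q(v_K)\big).$$

**Theorem 2.** Suppose Assumption 1 holds, the weights are equal, and $G$ is flat and disjoint with uniformly permuted rows. Consider aggregated observations in the sparse limit.

1. If $\alpha>K/H_K$, Procedure 1 has mean squared error $o(1)$.
2. If $\alpha<K/H_K$, every decoder has mean squared error at least $\|x\|^2-o(1)$, where $\|x\|^2=1/K$.

For separate observations the threshold is $1/H$. Aggregation therefore multiplies the required bits by exactly $KH/H_K$.

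*Proof.* Signs of entries do not affect $h$. It is invariant under permutations within each support and under exchanges of whole supports. These symmetries act transitively on $B$ and preserve the largest minimizer, which is therefore $\varnothing$ or $B$. The two objective values are $0$ and $h(B)-K/\alpha$. Finally, $h(B)$ is $H_K$ for aggregated observations and $KH$ for separate ones. Apply Theorem 1. ∎

The sum is a function of the histogram, and a histogram has at most $K!$ orderings. Hence
$$KH-\ln K!\le H_K\le\ln\binom{n+K-1}{K},\tag{7}$$
where only the lower bound needs Assumption 2. For a fixed quantizer, the cost factor $KH/H_K$ is $\Omega(K/\ln K)$. For equiprobable cells satisfying Assumption 2, (7) gives
$$\ln(n/K)\le H_K/K\le1+\ln(1+n/K).$$
The factor then tends to $1$ as $n\to\infty$ with $K$ fixed. If $K\to\infty$ and $n=K^{\gamma+o(1)}$ with $\gamma>1$, it tends to $\gamma/(\gamma-1)$. The benefit comes from a large index alphabet, which vector quantization supplies even at a small rate $Q$.

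Equality in (1) corresponds to $\alpha=2K/L$. On flat disjoint updates, therefore,
$$\frac{\text{measurements prescribed by (1)}}{\text{measurements required}}\longrightarrow\frac{2H_K}{L}.\tag{8}$$
For equiprobable cells satisfying Assumption 2, the right side tends to $2KQ\ln2$ as $L$ grows at fixed $K$ and $Q$. This is unbounded in $K$.

Conversely, $H_K\le KQL\ln2$ for every quantizer. When $KQ<1/(2\ln2)\approx0.721$, the prescribed budget lies below the threshold. The exact support recovery assumed in [1, Theorem 2] is then impossible on these updates.

### C. The Cost of Aggregation for General Updates

For independent standard Gaussian vectors $v$ and $v'$, define
$$\varphi(t)=H\big(\iota(\sqrt{1-t}\,v+\sqrt t\,v')\mid v\big),\qquad \eta(u)=\sup\{t\in[0,1]:\varphi(t)\le u\}.$$
Let $\mathcal R$ be the minimax value of $\mathbb E\|\hat x-x\|^2$ over all $G$ with $S$-sparse unit columns. Superscripts indicate the observation.

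**Theorem 3.** Suppose Assumptions 1 and 2 hold.

1. For every $G$ and all $\alpha'>\alpha>0$,
$$\mathcal E_G^{\rm agg}(\alpha')\le\mathcal E_G^{\rm sep}(\alpha)+\frac{2K\ln K}{\kappa}\cdot\frac{\alpha'}{\alpha'-\alpha}.$$
2. In the sparse limit with $S\to\infty$, we have $\mathcal R^{\rm sep}\to\eta(1/\alpha)$ and
$$\eta(1/\alpha)\le\liminf\mathcal R^{\rm agg}\le\limsup\mathcal R^{\rm agg}\le\eta(1/\alpha+\ln K).$$

*Proof.* See Appendix B. ∎

Quantizers approaching the Gaussian distortion-rate function at a fixed rate $Q>0$ have $\kappa\sim L(1-2^{-2Q})$. For them, the additive term in part 1 vanishes as $L$ grows, with $K$ and $\alpha'/\alpha$ fixed.

### D. A Finite-Size Guarantee

The next result allows every parameter to vary. Put $b=-\ln\max_j\Pr\{\iota(v)=j\}$.

**Theorem 4.** Assume the conditions of Section III-B, with $S\le\min(N,P)$ and $0<\delta<1$. Define
$$\varepsilon_0=\frac4b\left[\ln(K+1)+\frac{S\ln(e^2NPn^3/S^2)+\ln(1/\delta)}{P}\right].$$
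For each $G$, with probability at least $1-\delta$, Procedure 2 satisfies
$$\min_{\pi}\frac1K\sum_k\|\hat g_k-g_{\pi(k)}\|^2\le\varepsilon_0,\qquad \|\hat x-x\|^2\le\frac{2r}{K}\varepsilon_0,$$
where $\pi$ ranges over permutations of the devices. For disjoint supports, the relative squared error is at most $2\varepsilon_0$.

*Proof.* See Appendix C. ∎

For example, let $0<\varepsilon\le1$. Take the $u_j$ to be the normalized sign vectors in dimension $L=\lceil8\varepsilon^{-1}\log_2(K+1)\rceil$, with generic reproduction vectors. Then $b=\ln n$. The choice
$$P=\left\lceil\frac{72S}{\varepsilon}+\frac{24\,[S\ln(eN/S)+\ln(1/\delta)]}{\varepsilon b}\right\rceil$$
gives $\varepsilon_0\le\varepsilon$. Both $M$ and the number of bits per device are then
$$O\Big(\varepsilon^{-1}\big[S\ln(eN/S)+\ln(1/\delta)\big]+\varepsilon^{-2}S\ln(K+1)\Big),$$
with an absolute constant. The factor $K$ in (1) has become an additive logarithm. The same sums also reveal the individual updates, in average squared error and up to their order.

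## V. Numerical Examples

The table evaluates the cost factor of Theorem 2. The scalar row uses the binomial entropy. The last row uses (7) for equiprobable cells satisfying Assumption 2.

| Group size $K$ | 2 | 3 | 10 | 75 |
|---|---|---|---|---|
| Factor charged by (1) | 2 | 3 | 10 | 75 |
| One-bit scalar quantizer | 1.33 | 1.66 | 3.69 | 18.0 |
| $n=512$, upper bound | 1.06 | 1.11 | 1.32 | 2.17 |

Take $n=512$ and $L=45$, which meet the codebook storage limit in [1]. The ratio (8) is below $0.84$ for $K=3$ and above $9.5$ for $K=75$. These are limiting values and do not predict the finite-size simulations of [1].

The codebooks of [1] are even, so opposite codewords can cancel and Assumption 2 fails for equal weights. Theorem 2 still applies. Suppose $K=3$, the cells are equiprobable, and any six codebook lines are linearly independent. The sum then reveals whether a cancellation occurred, which has probability at most $3/n$. It leaves at most $3n$ index triples in that case and at most $6$ otherwise. Thus
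$$H_3\ge3\ln n-\ln6-\frac3n\ln(3n),$$
and the cost factor at $n=512$ remains below $1.11$.

## VI. Conclusion

In the sparse limit, the error attainable from aggregated quantized measurements is governed by conditional entropies of one subvector. This gives a sharp replacement for the FedVQCS sparsity rule on equally weighted flat disjoint updates. It also shows that large generic codebooks make aggregation nearly lossless. We have not determined whether a polynomial-time decoder can avoid the factor $K$ with equal weights, nor closed the $\ln K$ gap in Theorem 3.

## Appendix A: Proof of Theorem 1

Put $\ell=\ln(N/s)$, $\epsilon=\ell^{-1/3}$ and $\theta=\ell/P$. Then $\theta S\to1/\alpha$, $s\ln\ell=o(\epsilon P)$ and $s=o(\epsilon^2P)$. All estimates below are uniform in $G$.

Let $\sigma$ be a uniform permutation of $[N]$, and let the data be generated with row $i$ of $G$ moved to position $\sigma(i)$. Write $\mathbf Y=(Y_p)_{p\le P}$. Let $\mathbf A$ denote all the matrices and $\mathbf A_V$ their columns in $V$.

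**Lemma 2.** Given the data, draw $U$ either uniformly from the consistent sets or from the posterior law of $\sigma(B)$. Let $T=\{i\in B:\sigma(i)\notin U\}$. With probability $1-o(1)$,
$$h(T)-\theta|T|\le\min_{T'\subseteq B}\{h(T')-\theta|T'|\}+8\epsilon.\tag{9}$$

*Proof.* Define $\Psi(T)=|T|\ell-Ph(T)$, and let $T^*$ attain its maximum $\Psi^*$. In Steps 1 and 3 we condition on $\sigma$ and relabel so that it is the identity.

*1) Typicality.* For $T\subseteq B$, let $J_T$ be minus the logarithm of the conditional probability of the observed $\mathbf Y$ given $\mathbf A_{B\setminus T}$. It is a sum of $P$ independent copies of a variable $\xi\ge0$ with mean $h(T)$.

Since $Y$ takes at most $n^K$ values, $\mathbb Ee^{\xi/2}\le n^{K/2}$. Bernstein's inequality bounds the probability of a deviation exceeding $\epsilon P$ by $2e^{-c_0\epsilon^2P}$, where $c_0>0$ depends only on $n^K$. A union bound over $2^s$ sets gives, with probability $1-o(1)$,
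$$|J_T-Ph(T)|\le\epsilon P\quad\text{for all }T\subseteq B.\tag{10}$$

*2) Outputs attainable on one support.* We use Warren's bound in the form given in [18]: $m\ge d$ polynomials of degree at most $\Delta$ in $d$ real variables have at most $(8e\Delta m/d)^d$ sign patterns, with zero signs allowed.

Fix $\mathbf A_V$ with $|V|\le s$, and arbitrary shifts $Z_p\in\mathbb R^{L\times K}$. The sequence $(f(A_{p,V}G'+Z_p))_p$ is determined by the signs of $O(P)$ polynomials of bounded degree in the entries of $G'$. After adding dummy variables, there are $sK$ variables. The number of possible sequences is therefore at most
$$(C P/s)^{sK}\le e^{\epsilon P}\tag{11}$$
for a constant $C$ and all large $\ell$.

*3) Upper bound for each overlap.* Let $N_T$ count the consistent sets $U$ with $B\setminus U=T$. We use
$$\binom Nt\le(eN/t)^t\le e^{t\ell+s}\qquad(1\le t\le s),\tag{12}$$
whose final bound also holds for $t=0$. Thus there are at most $e^{|T|\ell+s}$ candidates.

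Fix a candidate $U$ and condition on $\mathbf A_U$. At most $e^{\epsilon P}$ outputs make $U$ consistent. The conditional law of $\mathbf Y$ is its law given $\mathbf A_{B\setminus T}$, because columns outside $B$ are independent of those in $B$. Hence
$$\Pr\{U\text{ consistent},\ J_T\ge Ph(T)-\epsilon P\}\le e^{-Ph(T)+2\epsilon P}.$$
Markov's inequality, a union bound and (10) give, with probability $1-o(1)$,
$$N_T\le e^{\Psi(T)+3\epsilon P}\quad\text{for all }T\subseteq B.\tag{13}$$

*4) Lower bound on the total weight.* Put $t=s-|T^*|$. Let the $Z_p$ be independent copies of $\sum_{i\in T^*}a_iG_{i,\cdot}$, independent of $\mathbf A$. For $|V|=t$, define
$$\mu_{V,G'}(\mathbf y)=\Pr_Z\big\{(f(A_{p,V}G'+Z_p))_p=\mathbf y\big\}.$$
The supremum of this probability over $G'$ is at most the probability that $\mathbf y$ is attainable by some $G'$. Summing over $\mathbf y$ and using (11),
$$\sum_{\mathbf y}\sup_{G'}\mu_{V,G'}(\mathbf y)\le e^{\epsilon P}.$$

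Let $\mathcal L$ consist of all $\mathbf y$ with $\mu_{V,G'}(\mathbf y)\ge e^{-Ph(T^*)-\epsilon P}$ for some $V$ and $G'$. This list depends only on $\mathbf A$, and its size is at most
$$m=\binom Nt e^{Ph(T^*)+2\epsilon P}.$$
On (10), it contains $\mathbf Y$: take $V=\sigma(B\setminus T^*)$ and the true rows.

Write $p_{\mathbf A}$ for the law of $\mathbf Y$ given $\mathbf A$. The elements of $\mathcal L$ with $p_{\mathbf A}(\mathbf y)<e^{-\epsilon P}/m$ have total probability at most $e^{-\epsilon P}$. Using (12) and $\binom Ns\ge e^{s\ell}$, we obtain, with probability $1-o(1)$,
$$\binom Ns p_{\mathbf A}(\mathbf Y)\ge e^{\Psi^*-4\epsilon P}.\tag{14}$$

*5) Comparison.* Let $\zeta_U\in[0,1]$ be the probability of the observed output given $\mathbf A$ and $\sigma(B)=U$. It vanishes unless $U$ is consistent. The posterior is proportional to $\zeta_U$, and $\sum_U\zeta_U$ is the left side of (14).

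Both sampling rules therefore give each consistent set a weight at most one, with total weight at least $e^{\Psi^*-4\epsilon P}$. By (13), the sets with $\Psi(T)<\Psi^*-8\epsilon P$ receive probability at most $2^se^{-\epsilon P}=o(1)$. ∎

Now put $T_j=T_G(\alpha_j)$ and $\theta_j=1/(\alpha_jS)$. Eventually, both $\theta_1-\theta$ and $\theta-\theta_2$ exceed a positive constant times $1/S$. If $T$ satisfies (9), then (5) gives
$$\theta_1|T\setminus T_1|\le h(T)-h(T\cap T_1)\le\theta|T\setminus T_1|+8\epsilon.$$
Hence $|T\setminus T_1|=O(\epsilon S)$, and the middle term is $O(\epsilon)$. Similarly, (9) and (6) give
$$\theta|T_2\setminus T|-8\epsilon\le h(T\cup T_2)-h(T)\le\theta_2|T_2\setminus T|,$$
and this middle term is also $O(\epsilon)$. By (4),
$$\|x_{T\setminus T_1}\|^2=O(\epsilon),\qquad\|x_{T_2\setminus T}\|^2=O(\epsilon).\tag{15}$$

*Achievability.* Procedure 1 commutes with coordinate permutations, so its risk is the same for every $\sigma$. Apply Lemma 2 to its first $P-P_2\sim P$ observations. By (15) and $\|x\|\le1$, the expected energy outside $U$ is at most $\mathcal E_G(\alpha_1)+o(1)$.

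The reserved observations are independent of $U$. Since $\mathbb E\langle a_i,y\rangle=\beta x_i$ and $\mathbb E\langle a_i,y\rangle^2\le Lc^2$,
$$\mathbb E\|z_U-x_U\|^2\le\frac{sLc^2}{\beta^2P_2}=o(1).$$

*Converse.* Let $\sigma'$ be a conditionally independent posterior sample of $\sigma$. The pair $(\sigma,\sigma')$ is exchangeable. With superscripts denoting permuted vectors, the minimum mean squared error is
$$\|x\|^2-\mathbb E\langle x^\sigma,x^{\sigma'}\rangle .$$
Write $x=u+u'$ with $u=x_{T_2}$. Lemma 2 and (15) show that the restriction of $u^\sigma$ to $\sigma'(B)$ has expected norm $o(1)$. The same holds with the permutations exchanged. In
$$\langle x^\sigma,x^{\sigma'}\rangle=\langle u^\sigma,x^{\sigma'}\rangle+\langle (u')^\sigma,u^{\sigma'}\rangle+\langle (u')^\sigma,(u')^{\sigma'}\rangle,$$
the first two terms therefore have expectation $o(1)$. The third is at most $\|u'\|^2$. The error is thus at least $\|u\|^2-o(1)=\mathcal E_G(\alpha_2)-o(1)$. ∎

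## Appendix B: Proof of Theorem 3

By Assumption 2, $y$ identifies a list of at most $K$ indices containing every $W_k$. Hence $H(W_k\mid y)\le\ln K$.

*Part 1.* Put $T=T_G^{\rm agg}(\alpha')$, $E=T\setminus T_G^{\rm sep}(\alpha)$ and $d=h^{\rm sep}(T)-h^{\rm sep}(T\setminus E)$. Inequality (5) gives $d\ge|E|/(\alpha S)$. The chain rule and (6) give
$$d\le I(a_E;y\mid a_{B\setminus T})+K\ln K\le\frac{|E|}{\alpha'S}+K\ln K\le\frac{\alpha}{\alpha'}d+K\ln K.$$
So $d\le\alpha'K\ln K/(\alpha'-\alpha)$. Lemma 1 yields $\|x_E\|^2\le\max_k\|(g_k)_E\|^2\le2d/\kappa$, which proves the claim.

*Part 2.* Apply Lemma 1 to the single vector $(\sqrt{1-t},\sqrt{t-t'},\sqrt{t'})$. It gives $\varphi(t)-\varphi(t')\ge\kappa(t-t')/2$ for $t\ge t'$. Thus $\varphi$ is strictly increasing and $\eta$ is Lipschitz.

For the upper bounds, take $\lambda=0$ for separate observations and $\lambda=\ln K$ for aggregated ones. Let $T=T_G(\alpha_1)$ and $E=T\cap\operatorname{supp}g_k$. By (6) and $|E|\le S$,
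$$\varphi(\|(g_k)_T\|^2)=I(a_E;W_k\mid a_{B\setminus T})\le I(a_E;Y\mid a_{B\setminus T})+\lambda\le\frac1{\alpha_1}+\lambda.$$
This holds for every $k$, so $\mathcal E_G(\alpha_1)\le\eta(1/\alpha_1+\lambda)$. Apply Theorem 1 and let $\alpha_1\uparrow\alpha$.

For the lower bounds, it suffices to treat separate observations. Fix $0<t<\eta(1/\alpha)$ and choose $\alpha_2>\alpha$ with $\varphi(t)<1/\alpha_2$. Give every device the same vector $g$, with one entry $\sqrt{1-t}$ and $S-1$ entries $\sqrt{t/(S-1)}$. Then $h(T)=\varphi(\|g_T\|^2)$.

Ignore the zero rows. By symmetry, the largest minimizer contains all or none of the $S-1$ equal entries. A set containing none has objective value at least $-1/(\alpha_2S)$. The set of all these entries has value $\varphi(t)-(S-1)/(\alpha_2S)$, which is smaller for large $S$. Therefore $\mathcal E_G(\alpha_2)\ge t$. Apply Theorem 1 and let $t\uparrow\eta(1/\alpha)$. ∎

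## Appendix C: Proof of Theorem 4

*1) Collision bound.* For fixed unit vectors $g,g'$ with inner product $\rho$, we claim that
$$\Pr\{\iota(A_pg)=\iota(A_pg')\}\le e^{-b(1-\rho)/2}=e^{-b\|g-g'\|^2/4}.\tag{16}$$
The two inputs have the law of $(v,v')$, where $v'=\rho v+\sqrt{1-\rho^2}\,z$ and $v,z$ are independent standard Gaussian vectors.

For $\rho\ge0$, Gaussian hypercontractivity [19] states that $\Pr\{v,v'\in C\}\le\Pr\{v\in C\}^{2/(1+\rho)}$ for every measurable $C$. Summing over the cells gives $e^{-b(1-\rho)/(1+\rho)}$, which suffices.

For $-1<\rho<0$, use that each cell is, up to a null set, an open convex cone. If it contains $v$ and $v'$, it contains $z$. The collision probability is therefore at most $\sum_C\Pr\{v\in C\}^2\le e^{-b}$. For $\rho=-1$, it is zero. This proves (16).

*2) A finite family of candidates.* By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, the solution of (3) is also the minimum-norm solution of some subsystem of at most $S$ constraints. Each constraint is named by a triple $(p,j,j')$.

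Thus every possible $\hat g_k$ is specified by a support of size at most $S$ and at most $S$ triples. The number of such labels is at most
$$m=(eN/S)^S(ePn^2/S)^S.$$
Each label with a nonempty feasible subsystem defines a unit vector, which we call a candidate. It depends on at most $S$ of the matrices $A_p$.

*3) A uniform bound.* For a candidate $g$, put
$$D_p(g)=\max\Big\{\tfrac b4\|g-g_k\|^2:\ \iota(A_pg)=\iota(A_pg_k)\Big\},$$
with value zero if the set is empty. Always $D_p(g)\le b\le\ln n$.

Fix a label and condition on the matrices it names. For all other $p$, the variables $D_p(g)$ are independent, and (16) gives $\mathbb Ee^{D_p(g)}\le K+1$. Markov's inequality and a union bound show that, with probability at least $1-\delta$, every candidate satisfies
$$\sum_pD_p(g)\le S\ln n+P\ln(K+1)+\ln(m/\delta)=\frac{bP\varepsilon_0}{4}.$$

*4) Matching.* By Assumption 2, for each $p$ there is a permutation $\pi_p$ with $\iota(A_p\hat g_k)=\iota(A_pg_{\pi_p(k)})$ for all $k$. Consequently,
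$$\frac1P\sum_p\frac1K\sum_k\|\hat g_k-g_{\pi_p(k)}\|^2\le\frac4{bPK}\sum_k\sum_pD_p(\hat g_k)\le\varepsilon_0.$$
Some $\pi=\pi_p$ therefore satisfies the first bound. Each coordinate is nonzero in at most $2r$ of the vectors $\hat g_k-g_{\pi(k)}$. Coordinatewise Cauchy–Schwarz gives the second bound. ∎

## References

[1] Y. Oh, Y.-S. Jeon, M. Chen, and W. Saad, "FedVQCS: Federated learning via vector quantized compressed sensing," arXiv:2204.07692.

[2] Y. Oh, N. Lee, Y.-S. Jeon, and H. V. Poor, "Communication-efficient federated learning via quantized compressed sensing," arXiv:2111.15071.

[3] A. Tarizzo, M. Kazemi, and D. Gündüz, "Learned digital codes for over-the-air computation in federated edge learning," arXiv:2512.19777.

[4] Y. Fan, F. Ye, and R. W. Yeung, "Lossy compression for sparse aggregation," arXiv:2606.30425.

[5] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

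[6] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[7] A. Kipnis, G. Reeves, and Y. C. Eldar, "Single letter formulas for quantized compressed sensing with Gaussian codebooks," *Proc. ISIT*, 2018.

[8] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," arXiv:1708.03395.

[9] B. Aubin et al., "The committee machine: Computational to statistical gaps in learning a two-layers neural network," *Proc. NeurIPS*, 2018.

[10] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017.

[11] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," *Proc. COLT*, 2019.

[12] J. Niles-Weed and I. Zadik, "It was 'all' for 'nothing': Sharp phase transitions for noiseless discrete channels," *Proc. COLT*, 2021.

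[13] C. Luneau, J. Barbier, and N. Macris, "Information theoretic limits of learning a sparse rule," *Proc. NeurIPS*, 2020.

[14] A. S. Motahari and A. K. Khandani, "To decode the interference or to consider it as noise," *IEEE Trans. Inf. Theory*, 2011.

[15] S.-C. Chang and J. K. Wolf, "On the T-user M-frequency noiseless multiple-access channel with and without intensity information," *IEEE Trans. Inf. Theory*, 1981.

[16] N. Littlestone and M. Warmuth, "Relating data compression and learnability," technical report, 1986.

[17] R. Motwani, A. Naor, and R. Panigrahy, "Lower bounds on locality sensitive hashing," *SIAM J. Discrete Math.*, 2007.

[18] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.

[19] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014, ch. 11.
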